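\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\slope}[1]{|\nabla^{-}#1|}

\begin{document}

\title{A pointwise proof of comparison for a weakly coupled eikonal system in path planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the comparison principle of Chiri, Czuprynski and Zikatanov for the two coupled eikonal equations that describe path planning with random breakdowns. The principle says that a bounded subsolution lies below a bounded supersolution if it does so on the boundary and on the Aubry set. We assume a compact domain, continuous nonnegative data, positive switching rates, and speeds that vanish at least linearly at their zeros, if they have any. With the gradient norm replaced by the descent slope, the viscosity inequalities hold at every interior point, and the maximum principle for smooth functions then applies unchanged. The proof uses neither doubling of variables nor any regularity theory.
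\end{abstract}

\section{Introduction}
A vehicle that may be damaged along its route needs one plan for normal operation and another for the damaged state, and the cost of each plan depends on the other. In the model of Gee and Vladimirsky \cite{GV}, the two costs solve a weakly coupled pair of eikonal equations. The viscosity theory of such systems goes back to \cite{EL,IK}. Here the coupling is degenerate, and uniqueness requires data on the Aubry set, where both running costs vanish (see \cite{DZ} for a general theory of this set). The corresponding comparison principle is the main theorem of Chiri, Czuprynski and Zikatanov \cite[Theorem~1]{CCZ}.

Their proof follows that of Camilli, Ley, Loreti and Nguyen on the torus \cite[Theorem~3.3]{CLLN}. The shortest earlier argument known to us is due to Mitake and Tran \cite[Theorem~3.2]{MT}, for the torus and constant rates. All three proofs double the variables with two penalty terms and quote the standard convergence properties of the penalized maxima. They must then control the test gradients in order to compare the Hamiltonian at two different points; \cite{CLLN} uses coercivity for this, and \cite{MT} uses Lipschitz continuity of solutions. Finally, they argue by cases, according to which components attain the maximum.

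The proof given here has none of these steps. It rests on one fact: the viscosity inequalities hold \emph{at every interior point} if $|\nabla u_i|$ is read as the rate of steepest descent of $u_i$. Rates of descent can be compared at a maximum of a difference just as gradients can, so the theorem follows from a one-line computation at one point. The fact itself concerns the subsolution and the supersolution separately. We obtain it from the definition, with one explicit family of test functions for each. The only result used without proof is that an upper semicontinuous function attains its maximum on a compact set. The argument exploits the eikonal form of the equations, whereas \cite{CLLN,MT} allow more general Hamiltonians.

The ingredients have a history. The descent slope comes from \cite{DMT}. Pointwise formulations of a single eikonal equation are known as Monge solutions \cite{NS}. The work closest to ours in method is that of Liu, Shanmugalingam and Zhou \cite{LSZ}, who define Monge solutions by the slope, prove comparison for them, and relate them to viscosity solutions. In the account \cite[Proposition~5.4]{LZ} of that theory, the passage from test functions to slopes itself invokes a comparison theorem. We make this passage directly, for semicontinuous sub- and supersolutions of the coupled system. Our test functions are adapted from the cones used for Lipschitz estimates \cite{Barles} and from the proximal step for gradient flows \cite[Section~3.1]{AGS}. Multiplying the subsolution by a factor less than one is the device of Ishii \cite{Ishii}, also used in \cite{CCZ,CLLN,MT}.

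Section II fixes the system and the hypotheses. Section III contains the proof, two extensions, and examples showing why the hypotheses on the rates and speeds are needed. Section IV concludes.

\section{The model}
Let $\Omega\subset\mathbb{R}^N$ be compact; in \cite{CCZ} it is a rectangle. In mode $i\in\{1,2\}$ the vehicle has speed $f_i$, pays a running cost $K_i$, and passes to the other mode at rate $\phi_i$. A repair costs $R$, and $\lambda$ is the rate of total breakdowns in mode~1. All these functions are nonnegative. The costs enter the equations through
\[
g_1=K_1+\lambda R,\qquad g_2=K_2+\phi_2R .
\]
Throughout, $j=3-i$ denotes the other mode. For a pair of functions $w=(w_1,w_2)$ we write
\[
h_i[w]=g_i+\phi_i\,(w_j-w_i).
\]
The system of \cite{GV,CCZ} then reads
\begin{equation}\label{system}
f_i\,|\nabla u_i|=h_i[u],\qquad i=1,2 .
\end{equation}
The model also prescribes $u_1=0$ on a goal set $G$ and $u_2=R+u_1$ on a set $D$ of depots. These conditions are not used in \cite[Theorem~1]{CCZ}, and we return to them in Remark~\ref{rem:depot}.

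For $i=1,2$ we assume:
\begin{itemize}
\item[(H1)] $f_i,g_i,\phi_i:\Omega\to[0,\infty)$ are continuous;
\item[(H2)] if $f_i(z)=0$, then $f_i(y)=O(|y-z|)$ as $y\to z$;
\item[(H3)] $\phi_i>0$ on $\Omega$.
\end{itemize}
Condition (H2) holds for every positive speed and for every Lipschitz speed. The setting of \cite{CCZ} satisfies all three conditions. The Hamiltonians there are locally Lipschitz and coercive, and the rates are continuous and positive, so that the coupling is irreducible. Positivity of the rates is a standing assumption of \cite[Sections~II and~III]{CCZ}, although the statement of the theorem there lists their range as $[0,\infty)$. Remark~\ref{rem:rates} and Example~\ref{ex:rates} show what happens without it.

\section{Viscosity solutions and comparison principle}
We use the standard notion of solution \cite{CEL}, in its semicontinuous form. Semicontinuity and inequalities between pairs are meant componentwise.

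\smallskip
\begin{definition}
An upper semicontinuous $u:\Omega\to\mathbb{R}^2$ is a \emph{subsolution} of \eqref{system} if, for $i=1,2$,
\[
f_i(x)|\nabla\psi(x)|\le h_i[u](x)
\]
whenever $x$ is an interior point, $\psi$ is $C^1$ near $x$, and $u_i-\psi$ has a local maximum at $x$. A lower semicontinuous $v:\Omega\to\mathbb{R}^2$ is a \emph{supersolution} if $f_i(x)|\nabla\psi(x)|\ge h_i[v](x)$ whenever, for such $x$ and $\psi$, the function $v_i-\psi$ has a local minimum at $x$.
\end{definition}
\smallskip

The Aubry set of the system is
\[
\mathcal{A}=\{x\in\Omega:\ g_1(x)=g_2(x)=0\}.
\]
The \emph{descent slope} of a real function $w$ at an interior point $z$ is
\[
\slope{w}(z)=\limsup_{y\to z}\frac{\big(w(z)-w(y)\big)^+}{|z-y|}\in[0,\infty].
\]
It equals $|\nabla w(z)|$ when $w$ is differentiable at $z$. We use the convention $0\cdot\infty=0$.

\smallskip
\begin{theorem}[Comparison principle]\label{thm}
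Assume (H1)--(H3). Let $u$ be a bounded subsolution and $v$ a bounded supersolution of \eqref{system}. If $u\le v$ on $\mathcal{A}\cup\partial\Omega$, then $u\le v$ on $\Omega$.
\end{theorem}

\begin{proof}
Adding one constant to all four components, we may assume $u\ge0$. It suffices to show that $w=\delta u-v\le0$ for every $\delta\in(0,1)$. Suppose instead that
\[
M=\max_{k=1,2}\ \max_{\Omega}\,w_k=w_i(z)>0 .
\]
Since $w\le u-v$, we have $z\notin\mathcal{A}\cup\partial\Omega$. By maximality,
\[
v_i(z)-v_i(y)\le\delta\big(u_i(z)-u_i(y)\big)\qquad\text{for all }y\in\Omega,
\]
so $\slope{v_i}(z)\le\delta\slope{u_i}(z)$. Together with Lemma~\ref{lem} below, this gives, at the point $z$,
\[
h_i[v]\le f_i\slope{v_i}\le\delta f_i\slope{u_i}\le\delta h_i[u].
\]
The inequality between the two ends reads
\begin{equation}\label{key}
(1-\delta)\,g_i(z)+\phi_i(z)\big(M-w_j(z)\big)\le0 .
\end{equation}
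Both terms are nonnegative, so $g_i(z)=0$ and, by (H3), $w_j(z)=M$. Hence \eqref{key} also holds with $i$ and $j$ exchanged, and $g_j(z)=0$. Thus $z\in\mathcal{A}$, a contradiction.
\end{proof}
\medskip

\begin{lemma}\label{lem}
Assume (H1) and (H2). Let $u$ be a bounded subsolution and $v$ a bounded supersolution of \eqref{system}. At every interior point $z$, and for $i=1,2$,
\[
\text{(a)}\ \ f_i\slope{u_i}\le h_i[u],\qquad
\text{(b)}\ \ f_i\slope{v_i}\ge h_i[v].
\]
\end{lemma}

\begin{proof}
(a) It suffices to show $f_i(z)s\le h_i[u](z)$ when $s=0$ or $0<s<\slope{u_i}(z)$. We test with
\[
\psi_n(x)=s|x-y_n|+n|x-y_n|^2,\qquad |y_n-z|\le 1/n .
\]
For $s=0$ take $y_n=z$. For $s>0$, the definition of the slope lets us choose $y_n$ with $u_i(z)-\psi_n(z)>u_i(y_n)$, so the vertex $y_n$ does not maximize $u_i-\psi_n$.

Let $x_n$ maximize $u_i-\psi_n$ over $\Omega$. Then $\psi_n$ is $C^1$ near $x_n$ and $|\nabla\psi_n(x_n)|\ge s$. Comparing the values at $x_n$ and $z$ gives
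\[
n|x_n-y_n|^2\le u_i(x_n)-u_i(z)+(s+1)/n .
\]
The right side is bounded, so $x_n\to z$. The left side is nonnegative, so $\liminf u_i(x_n)\ge u_i(z)$. The subsolution inequality at $x_n$ and the upper semicontinuity of $u_j$ now yield
\[
f_i(z)s\le\limsup_{n\to\infty}h_i[u](x_n)\le h_i[u](z).
\]

(b) Fix $q>1$. We test with the $C^1$ functions $-n|x-z|^q$. Let $x_n$ minimize $v_i(x)+n|x-z|^q$ over $\Omega$, and put $r_n=|x_n-z|$. Comparing the values at $x_n$ and $z$ gives
\begin{equation}\label{prox}
n r_n^{\,q}\le v_i(z)-v_i(x_n).
\end{equation}
Hence $x_n\to z$ and $v_i(x_n)\le v_i(z)$. The lower semicontinuity of $v_j$ and the supersolution inequality at $x_n$ yield
\begin{align*}
h_i[v](z)&\le\liminf_{n\to\infty}h_i[v](x_n)\\
&\le q\,\limsup_{n\to\infty}f_i(x_n)\,n r_n^{\,q-1}.
\end{align*}
The last upper limit is at most $f_i(z)\slope{v_i}(z)$. If $f_i(z)>0$, this follows on dividing \eqref{prox} by $r_n$ (the terms with $r_n=0$ vanish). If $f_i(z)=0$, the terms are $O(nr_n^{\,q})$ by (H2), and they tend to zero by \eqref{prox} and the lower semicontinuity of $v_i$. Letting $q\downarrow1$ proves (b).
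\end{proof}
\medskip

This completes the proof of Theorem~\ref{thm}. Because the comparison takes place at a single point, it adapts directly to two variants of the problem.

\smallskip
\begin{remark}[Vanishing rates]\label{rem:rates}
Without (H3), inequality \eqref{key} still gives $g_i(z)=0$, and it gives $w_j(z)=M$ unless $\phi_i(z)=0$. So Theorem~\ref{thm} holds under (H1) and (H2) alone if, in addition, $u_i\le v_i$ on $\{g_i=\phi_i=0\}$ for $i=1,2$.
\end{remark}

\smallskip
\begin{remark}[Goals and depots]\label{rem:depot}
Assume (H1)--(H3), and let $G,D\subset\Omega$ be closed. Suppose that the first equation is imposed only outside $G$, the second only outside $D$, and that
\[
u_1\le v_1\ \text{ on }G,\qquad u_2-u_1\le R\le v_2-v_1\ \text{ on }D .
\]
Then Theorem~\ref{thm} holds with $\mathcal{A}$ enlarged by $D\cap\{g_1=R=0\}$.

Indeed, these conditions are unchanged by adding a constant, and Lemma~\ref{lem} uses only the $i$-th equation near $z$. If $w_1(z)=M$, then $z\notin G$, so \eqref{key} holds for $i=1$. If $w_2(z)=M$ and $z\notin D$, it holds for $i=2$. If $w_2(z)=M$ and $z\in D$, the depot condition gives
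\[
(1-\delta)R(z)+M-w_1(z)\le0,
\]
which is \eqref{key} with $R$ and $1$ in place of $g_2$ and $\phi_2$. The proof ends as before.
\end{remark}
\smallskip

Neither (H3) nor (H2) can simply be deleted from Theorem~\ref{thm}. In both examples below $\Omega$ is a rectangle, $R=0$, and $\mathcal{A}$ is empty.

\smallskip
\begin{example}\label{ex:rates}
Let $f_1=f_2=1$, $\phi_1=\phi_2=0$, $K_1=0$ and $K_2=1$. The system becomes $|\nabla u_1|=0$, $|\nabla u_2|=1$. For a unit vector $e$, the pairs
\[
u=(0,\ e\cdot x),\qquad v=(-\operatorname{dist}(x,\partial\Omega),\ e\cdot x)
\]
are a subsolution and a supersolution. They agree on $\partial\Omega$, but $u_1>v_1$ in the interior.
\end{example}

\smallskip
\begin{example}
Fix an interior point $z$ and $\theta\in(0,1)$. For $i=1,2$ let $f_i=|x-z|^\theta$ and $\phi_i=K_i=1$, and set
\[
v_i=C-\frac{|x-z|^{1-\theta}}{1-\theta},\qquad u_i=(C+1)\chi_{\{z\}},
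\]
with $C$ so large that $v\ge0$. The pair $v$ solves \eqref{system} classically away from $z$, and no $C^1$ function touches $v_i$ from below at $z$. So $v$ is a supersolution. The pair $u$ is a subsolution, because it vanishes away from $z$ and $f_i(z)=0$. We have $u\le v$ on $\partial\Omega$, but $u_i(z)>v_i(z)$. Thus the exponent $1$ in (H2) cannot be lowered.
\end{example}

\section{Conclusions and future work}
Under (H1)--(H3), which cover the setting of \cite{CCZ}, the comparison principle for the breakdown system is the elementary maximum principle applied to descent slopes. Test functions appear only in Lemma~\ref{lem}, and the role of the Aubry set can be read from the single inequality \eqref{key}.

We have not addressed existence of solutions. Since the slope is defined by distances alone, a natural next question is which junction conditions preserve Lemma~\ref{lem} for coupled systems on networks, such as those studied in \cite{HCCZ}.

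\begin{thebibliography}{99}

\bibitem{GV}
M.~Gee and A.~Vladimirsky, ``Optimal path-planning with random breakdowns,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~1658--1663, 2021.

\bibitem{EL}
H.~Engler and S.~M. Lenhart, ``Viscosity solutions for weakly coupled systems of Hamilton--Jacobi equations,'' \emph{Proc. London Math. Soc. (3)}, vol.~63, pp.~212--240, 1991.

\bibitem{IK}
H.~Ishii and S.~Koike, ``Viscosity solutions for monotone systems of second-order elliptic PDEs,'' \emph{Comm. Partial Differential Equations}, vol.~16, pp.~1095--1128, 1991.

\bibitem{DZ}
A.~Davini and M.~Zavidovique, ``Aubry sets for weakly coupled systems of Hamilton--Jacobi equations,'' \emph{SIAM J. Math. Anal.}, vol.~46, pp.~3361--3389, 2014.

\bibitem{CCZ}
M.~T. Chiri, K.~D. Czuprynski, and L.~T. Zikatanov, ``Weakly coupled systems of eikonal equations in path-planning problems,'' arXiv:2310.02966, 2023.

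\bibitem{CLLN}
F.~Camilli, O.~Ley, P.~Loreti, and V.~D. Nguyen, ``Large time behavior of weakly coupled systems of first-order Hamilton--Jacobi equations,'' \emph{NoDEA Nonlinear Differential Equations Appl.}, vol.~19, pp.~719--749, 2012.

\bibitem{MT}
H.~Mitake and H.~V. Tran, ``Remarks on the large time behavior of viscosity solutions of quasi-monotone weakly coupled systems of Hamilton--Jacobi equations,'' \emph{Asymptot. Anal.}, vol.~77, pp.~43--70, 2012; arXiv:1104.4534.

\bibitem{DMT}
E.~De~Giorgi, A.~Marino, and M.~Tosques, ``Problemi di evoluzione in spazi metrici e curve di massima pendenza,'' \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8)}, vol.~68, pp.~180--187, 1980.

\bibitem{NS}
R.~T. Newcomb~II and J.~Su, ``Eikonal equations with discontinuities,'' \emph{Differential Integral Equations}, vol.~8, pp.~1947--1960, 1995.

\bibitem{LSZ}
Q.~Liu, N.~Shanmugalingam, and X.~Zhou, ``Equivalence of solutions of eikonal equation in metric spaces,'' \emph{J. Differential Equations}, vol.~272, pp.~979--1014, 2021; arXiv:2005.13405.

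\bibitem{LZ}
Q.~Liu and X.~Zhou, ``Hamilton--Jacobi equations in metric spaces,'' lecture notes, arXiv:2308.08073, 2023.

\bibitem{Barles}
G.~Barles, \emph{Solutions de viscosit\'e des \'equations de Hamilton--Jacobi}. Springer, 1994.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{Ishii}
H.~Ishii, ``A simple, direct proof of uniqueness for solutions of the Hamilton--Jacobi equations of eikonal type,'' \emph{Proc. Amer. Math. Soc.}, vol.~100, pp.~247--251, 1987.

\bibitem{CEL}
M.~G. Crandall, L.~C. Evans, and P.-L. Lions, ``Some properties of viscosity solutions of Hamilton--Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~282, pp.~487--502, 1984.

\bibitem{HCCZ}
E.~R. Hammett, M.~T. Chiri, K.~D. Czuprynski, and L.~T. Zikatanov, ``Solution of a system of Hamilton--Jacobi equations on a network,'' arXiv:2610.14271, 2026.

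\end{thebibliography}

\end{document}
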